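# The Price of an Unknown Calibration Map in Binning-Free Grouping Loss Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

The grouping loss of a black-box model can be audited by averaging calibrated residuals over regions of the input space, without binning the confidence scores. The guarantees of Melo, Varoquaux and le Morvan for this approach treat the calibration map as given. We determine what the audit costs when the map is unknown and unrestricted. Consider a score with B values, a fixed partition into J regions of probability at most 3/J each, and the task of telling zero grouping loss from a small fixed amount captured by the partition. The minimax sample size is of order

$$\sqrt J+\min\Big\{B^{6/7}J^{1/7},\ \frac{B}{\log(2+B^2/J)}\Big\}.$$

It drops to $\sqrt J+B^{1/2}J^{1/4}$ if the distribution of the score is known, and to $\sqrt J$ if the calibration map is known. With two regions and neither piece of information, a binning-free audit needs as many samples, up to constants, as a general conditional independence test.

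## 1 Introduction: residuals need a calibration map

A calibrated model can still be overconfident for some people and underconfident for others. The grouping loss measures this defect, and an auditor would like to detect it from few labels.

Melo et al. (2026) propose to average the residual $Y-c\circ f(X)$ over the leaves of a tree, where $f$ is the score and $c$ its calibration map. A leaf may span many score values, so evidence is pooled across them. The resulting estimator is consistent, and in their experiments it is more sample-efficient than its binned predecessor.

How far can this gain be pushed? Their theory uses the exact map $c$. Their implementation fits it by Platt scaling, and they note that a poor fit leaks miscalibration into the estimate. Yet $c$ has one parameter per score value, so removing the bins from the statistic need not remove their cost.

We determine this cost up to constants, for finitely many score values, unrestricted $c$, balanced regions and a small fixed detection level. Our contributions are:

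- **A tight lower bound.** We construct grouping loss that is captured by the given partition but invisible to every procedure below the sample size in the abstract.
- **Optimal audits without a calibration set.** Two tests together attain the bound. One scans over sign patterns of the regions, and the other reweights score values by their observed counts.
- **The value of the score histogram.** We also find the exact order when the score distribution is known. For $J=B$, this label-free information lowers the cost from $B/\log B$ to $B^{3/4}$.

## 2 Background and related work

**Notations** Let $Y\in\{0,1\}$ and $f^*(X)=\mathbb E[Y\mid X]$. The score $f(X)$ takes at most $B$ values, called *levels* and indexed by $S\in[B]$. A fixed partition assigns $X$ to a region $L\in[J]$, with $J\ge2$. We write

$$q_s=\mathbb P(S=s),\qquad c_s=\mathbb E[Y\mid S=s],\qquad p_j=\mathbb P(L=j),\qquad \ell=\log(2+B^2/J).$$

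A distribution is *balanced* if $p_j\le3/J$ for all $j$.

### 2.1 Grouping loss captured by a partition

Let $r_j=\mathbb E[Y-c_S\mid L=j]$. The Brier grouping loss (Kull & Flach, 2015) and its binning-free lower bound (Melo et al., 2026, Proposition 2) are

$$\mathrm{GL}=\mathbb E\big[(f^*(X)-c_S)^2\big]\ \ge\ \mathrm{GL}_{lb}=\sum_jp_jr_j^2 .$$

With $e_j$ the coordinate vectors of $\mathbb R^J$, define the residual of level $s$ and the pooled residual by

$$d_s=\mathbb E[(Y-c_s)e_L\mid S=s],\qquad D=\sum_sq_sd_s .$$

Since $D_j=p_jr_j$ and $|r_j|\le1$,

$$\|d_s\|_1\le1,\qquad \|D\|_1^2\le\mathrm{GL}_{lb}\le\|D\|_1. \tag{1}$$

If $\mathrm{GL}=0$, every $d_s$ vanishes.

### 2.2 Auditing as a test

**Definition 1** (Audit). *An audit uses $n$ independent copies of $(X,Y)$ to test*

$$H_0:\mathrm{GL}=0\qquad\text{against}\qquad H_1:\mathrm{GL}_{lb}\ge\varepsilon,$$

*with both error probabilities at most $1/3$ on balanced distributions. Let $n^*$ be the least $n$ for which an audit exists for every input space, score and partition of the given sizes. Define $n^*_c$ and $n^*_q$ in the same way when the auditor is also told $c$, respectively $q$.*

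### 2.3 Related work

**Grouping loss estimation** Perez-Lebel et al. (2023) partition each score bin separately, and Melo et al. (2026) share one partition across bins. Neither proves a minimax lower bound.

**Conditional independence testing** The null implies $Y\perp L\mid S$, which cannot be tested nontrivially for unrestricted continuous $S$ (Shah & Peters, 2020). The closest work is Canonne et al. (2018). For fixed $\varepsilon$, their general test gives

$$n^*=O\big(B^{6/7}J^{2/7}+B^{3/4}J^{1/2}+B^{2/3}J^{2/3}\big).$$

They also prove that $B^{6/7}$ is optimal for $J=2$ against general alternatives. Their hard instances have vanishing pooled residual, so that lower bound does not apply to $H_1$. We borrow two of their devices: matching the laws of three samples, and hiding rare levels among frequent ones.

**Many sparse strata** Pooling within-level covariances goes back to Mantel & Haenszel (1959). Zeng et al. (2024) prove a $B/\log B$ lower bound for *estimating* an average treatment effect over $B$ strata. They also estimate a variance-weighted effect from order $\sqrt B$ samples when the stratum probabilities are known. This is essentially the case $J=2$ of our upper bound on $n_q^*$.

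**Techniques** Moment matching for unknown masses follows Wu & Yang (2019), and our count weights resemble those of Orlitsky et al. (2016). The rate $\sqrt J$ follows from standard collision arguments (Paninski, 2008) and is included as a benchmark. Our second-moment computation is of the kind used for planted partitions (Mossel et al., 2015).

## 3 Sample complexity of binning-free audits

Set $\varepsilon_0=10^{-7}$. This constant is not optimized.

**Theorem 1** (Price of the calibration map). *Fix $0<\varepsilon\le\varepsilon_0$. For all $B\ge1$ and $J\ge2$, with constants depending only on $\varepsilon$,*

$$n^*_c\asymp\sqrt J,\qquad n^*_q\asymp\sqrt J+B^{1/2}J^{1/4},\qquad n^*\asymp\sqrt J+\min\{B^{6/7}J^{1/7},\,B/\ell\}.$$

| Regions | $c$ known | $q$ known | Neither known |
|---|---|---|---|
| $J=2$ | $1$ | $B^{1/2}$ | $B^{6/7}$ |
| $J=\sqrt B$ | $B^{1/4}$ | $B^{5/8}$ | $B^{13/14}$ |
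| $J=B$ | $B^{1/2}$ | $B^{3/4}$ | $B/\log B$ |
| $J\ge B^2$ | $\sqrt J$ | $\sqrt J$ | $\sqrt J$ |

An unknown calibration map is thus free exactly when $B=O(\sqrt J)$. For $J=2$, pooling across levels brings no worst-case gain over general conditional independence testing. As $J$ grows, our bound improves on that of Canonne et al. by at least a factor of order $J^{1/7}$.

### 3.1 Audits that do not calibrate

Split the samples of each level into disjoint quadruples, discarding any remainder, and compute

$$T=\max_{\tau\in\{\pm1\}^J}\ \sum_{\text{quadruples}}(Y_1-Y_2)(Y_3-Y_4)\,\tau_{L_1}\tau_{L_3}. \tag{2}$$

**Proposition 1** (Scan audit, A.1). *For every fixed $\varepsilon>0$, thresholding $T$ gives an audit with $O(B^{6/7}J^{1/7}+J)$ samples. Balance is not needed.*

Each difference of labels removes $c_s$. A quadruple from level $s$ has mean $\langle d_s,\tau\rangle^2$, so different levels cannot cancel. For $n\le B$, the signal is at least of order $n^4/B^3$, while the maximum under the null is $O(\sqrt{nJ})$. Equating the two gives the exponents.

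The second audit estimates $D$ itself. If level $s$ has $N_s\ge2$ samples, let

$$W_s=\frac1{N_s-1}\sum_{i\ne i'}(Y_i-Y_{i'})\,e_{L_i}, \tag{3}$$

and otherwise let $W_s=0$. We form a weighted sum of the $W_s$ on each of two independent samples and threshold the inner product.

**Proposition 2** (Inner-product audits, A.2). *For every fixed $\varepsilon>0$,*

$$n_c^*=O(\sqrt J),\qquad n_q^*=O(\sqrt J+B^{1/2}J^{1/4}),\qquad n^*=O(\sqrt J+B/\ell).$$

These two propositions give the upper bounds of Theorem 1. Indeed, $J\le B^{6/7}J^{1/7}$ when $J\le B$, and $B/\ell=O(B^{6/7}J^{1/7})$ otherwise.

### 3.2 Hiding the grouping loss

**Proposition 3** (Indistinguishable models, A.3–A.5). *For every $\eta>0$ there is $\kappa>0$ with the following property. In each case below there are two priors on balanced distributions with $X=(S,L)$, supported respectively on $\mathrm{GL}=0$ and $\mathrm{GL}_{lb}\ge\varepsilon_0$, whose $n$-sample mixtures are within total variation $\eta$:*

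*(a) $n\le\kappa\sqrt J$, with the same fixed $c$ and $q$ under both priors;*

*(b) $n\le\kappa B^{1/2}J^{1/4}$, with $q$ uniform under both priors;*

*(c) $n\le\kappa\min\{B^{6/7}J^{1/7},B/\ell\}$.*

Taking $\eta<1/3$ gives the lower bounds of Theorem 1.

Part (c) is the main construction. A hidden sign pattern $\tau$ marks the regions, and each informative level has a residual along $\tau$ or $-\tau$. This orientation is tied to the mass of the level. The population average then favors one orientation, while levels observed at least twice favor neither, up to an exponentially small error.

Samples that share a level could still reveal $\tau$ up to sign. We erase this information for up to three samples by adding levels supported on two or three regions. These levels have no grouping loss of their own. What remains is the signal used by (2).

**Corollary 1** (Limit of conservative estimation). *There is $\kappa'>0$ such that the following holds for $n\le\kappa'(\sqrt J+\min\{B^{6/7}J^{1/7},B/\ell\})$. Let $\widehat G\in[-1,1]$ be computed from $n$ samples on $[B]\times[J]\times\{0,1\}$, counting those used for calibration. If $\mathbb E\widehat G\le\mathrm{GL}$ for all balanced distributions, then some balanced distribution has $\mathrm{GL}_{lb}\ge\varepsilon_0$ and $\mathbb E\widehat G\le\varepsilon_0/2$.*

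*Proof.* Apply (a) or (c) with $\eta=\varepsilon_0/4$. The mean of $\widehat G$ is at most $0$ under the null mixture, hence at most $2\eta$ under the other. □

### 3.3 Scope in practice

**Partition** - The audits need a partition chosen independently of their sample, as with honest trees. The lower bounds hold for all procedures, including those that grow a new partition. When $J\le B/\ell^7$, the order $B^{6/7}J^{1/7}$ remains exact without the balance assumption.

**Calibration map** - The hard instances use irregular maps. They give no lower bound beyond $\sqrt J$ for an auditor who may assume that $c$ is monotone or smooth.

**Computation** - One may replace (2) by the semidefinite relaxation of its bilinear version, which has two sign vectors. The relaxation is at least $T$ and at most a constant times the bilinear maximum (Alon & Naor, 2006). The same proof, with a union bound over $4^J$ patterns, gives a polynomial-time audit.

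## 4 Conclusion: pooling pays most when the score histogram is known

Without assumptions on the calibration map, the number of score values remains a cost even for binning-free audits. Knowing the score histogram, which requires model calls but no labels, can remove a polynomial part of that cost. The sharp dependence on a vanishing $\varepsilon$ is left open.

## Appendix A: Proofs

The letter $C$ denotes absolute constants. For the upper bounds we use one or two samples of size $\mathrm{Poi}(n)$. These can be simulated from $100n$ observations with failure probability at most $1/50$. The counts $N_s$ are then independent Poisson variables with means $\lambda_s=nq_s$.

### A.1 Proof of Proposition 1: Scan audit

Reject when $T\ge5\sqrt{nJ}$. Given the counts and $\tau$, the terms of (2) are independent, lie in $[-1,1]$, and have means $\langle d_s,\tau\rangle^2$.

Under $H_0$ these means vanish. With probability at least $19/20$ there are at most $5n$ quadruples. Hoeffding's inequality and a union bound then give rejection probability at most $2^Je^{-5J/2}<1/20$.

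Under $H_1$, take $\tau_j=\operatorname{sign}(D_j)$, with ties broken arbitrarily, and let $T_\tau$ be the corresponding sum. Let $\mathcal S=\{s:q_s\ge\varepsilon/(2B)\}$. By (1), $\sum_{\mathcal S}q_s\langle d_s,\tau\rangle\ge\varepsilon/2$. Therefore

$$\mathbb ET_\tau\ \ge\ C^{-1}\sum_{\mathcal S}\lambda_s\min(1,\lambda_s)^3\langle d_s,\tau\rangle^2 \tag{4}$$

$$\ge\ (4C)^{-1}\,n\varepsilon^2\min\{1,\varepsilon n/(2B)\}^3. \tag{5}$$

(4): $\mathbb E\lfloor N_s/4\rfloor\ge C^{-1}\min(\lambda_s,\lambda_s^4)$.

(5): Cauchy–Schwarz.

Also $\mathbb V[T_\tau]\le\sum_s(\mathbb E\lfloor N_s/4\rfloor+\mathbb V\lfloor N_s/4\rfloor)\le2n$. When $n$ is a large enough multiple of $B^{6/7}J^{1/7}+J$, (5) exceeds $20\sqrt{nJ}$, and Chebyshev's inequality concludes. □

### A.2 Proof of Proposition 2: Inner-product audits

**Lemma 1.** *Let $U,U'\in\mathbb R^J$ be i.i.d. with mean $\mu$ and covariance $\Sigma\preceq(V/J)I$. Suppose $\mu=0$ under $H_0$ and $\|\mu\|_1\ge m$ under $H_1$. If $m^2\ge200V\sqrt J$, rejecting when $\langle U,U'\rangle\ge m^2/(2J)$ has both errors at most $1/20$.*

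*Proof.* The statistic has mean $\|\mu\|_2^2$, which is at least $m^2/J$ under $H_1$. Its variance is

$$\operatorname{tr}\Sigma^2+2\mu^\top\Sigma\mu\le V^2/J+2V\|\mu\|_2^2/J.$$

By Chebyshev's inequality, each error is at most $4V^2J/m^4+8V/m^2\le1/20$. □

**Known $c$.** Take $U=\sum_i(Y_i-c_{S_i})e_{L_i}$. Its mean is $nD$ and its covariance is diagonal, with entries at most $np_j$. Apply Lemma 1 with $m=n\varepsilon$ and $V=3n$.

For the other cases, fix $v\in\mathbb R^J$ and let $\omega_s=\mathbb E[v_L^2\mid S=s]$. Then $\langle v,d_s\rangle^2\le\omega_s$, and balance gives

$$\sum_s\lambda_s\omega_s\le3n\|v\|_2^2/J. \tag{6}$$

Given $N_s=t\ge2$, the variable $\langle v,W_s\rangle/t$ is the U-statistic with kernel $(Y-Y')(v_L-v_{L'})/2$. Its mean is $\langle v,d_s\rangle$. Its variance is at most $2/t$ times that of the kernel (Hoeffding, 1948), hence at most $\omega_s/t$. So for any weight function $g$ with $g(0)=g(1)=0$,

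$$\mathbb E[g(N_s)W_s]=\mathbb E[N_sg(N_s)]\,d_s,$$

$$\mathbb V\langle v,g(N_s)W_s\rangle\le\omega_s\big(\mathbb E[N_sg(N_s)^2]+\mathbb V[N_sg(N_s)]\big). \tag{7}$$

**Known $q$.** Take $U=\sum_{s\in\mathcal S}W_s/(1-e^{-\lambda_s})$, with $\mathcal S$ as in A.1. Since $\mathbb E[N_s\mathbf 1_{N_s\ge2}]=\lambda_s(1-e^{-\lambda_s})$, its mean is $n\sum_{\mathcal S}q_sd_s$. We may therefore take $m=n\varepsilon/2$.

The map $t\mapsto t\mathbf 1_{t\ge2}$ is 2-Lipschitz on the nonnegative integers, and its square is at most $2t(t-1)$. Thus $\mathbb V[N_s\mathbf 1_{N_s\ge2}]\le\min(4\lambda_s,2\lambda_s^2)$, and the bracket in (7) is at most $20\lambda_s/\min(1,\lambda_s)$. By (6) we may take $V=60(n+2B/\varepsilon)$. Lemma 1 applies once $n$ is a large multiple of $\sqrt J+B^{1/2}J^{1/4}$.

**Neither known.** Take $U=\sum_sg(N_s)W_s$, where $g(0)=0$ and

$$g(t+1)=1-u_t,\qquad u_t=\frac{(-b)^t\,t!}{(2t+1)!},\qquad b=\frac{4B}{\varepsilon^2n}.$$

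Note that $g(1)=0$. Summing the Poisson series gives

$$\mathbb E[N_sg(N_s)]=\lambda_s\Big(1-e^{-\lambda_s}\frac{\sin\sqrt{b\lambda_s}}{\sqrt{b\lambda_s}}\Big).$$

Hence $\mu=0$ under $H_0$, and in general

$$\|\mu-nD\|_1\le\sum_s\sqrt{\lambda_s/b}\le\sqrt{nB/b}=n\varepsilon/2.$$

So $m=n\varepsilon/2$ is valid. Since $(t+1)|u_t|\le b^t/t!\le e^b$, each term of the bracket in (7) is at most $4\lambda_se^{2b}$. Thus $V=24ne^{2b}$ is valid, and Lemma 1 requires only $n\varepsilon^2\ge Ce^{2b}\sqrt J$.

Put $x=B/\sqrt J$ and $n=K\sqrt J(1+x/\ell)$, with $K\ge32/\varepsilon^2$. Then $e^{2b}\le(2+x^2)^{1/4}\le C(1+x/\ell)$. The requirement holds for large $K$. □

### A.3 Tools for Proposition 3

We may assume that $J$ is even, provided we achieve $p_j\le2/J$. For odd $J$, leave one region with zero mass.

Pair the regions, and give each pair the signs $(+,-)$ or $(-,+)$ independently and uniformly. This defines $\tau\in\{\pm1\}^J$ with $\sum_j\tau_j=0$. For an independent copy $\tau'$, let $\rho=\langle\tau,\tau'\rangle/J$.

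**Lemma 2** (Second moment). *For every $\eta'>0$ there is $\zeta>0$ with the following property. Suppose laws $Q_\tau$ have densities $R_\tau$ with respect to $Q_0$, and*

$$\mathbb E_0[R_\tau R_{\tau'}]\le\exp(A|\rho|+A'\rho^2),\qquad A\le\zeta\sqrt J,\quad A'\le\zeta J.$$

*Then $\mathrm{TV}(\mathbb E_\tau Q_\tau,Q_0)\le\eta'$.*

*Proof.* The variable $G=\sqrt{J/2}\,\rho$ is 1-sub-Gaussian, and the exponent is at most $\zeta+3\zeta G^2$. The $\chi^2$ divergence is therefore at most $e^\zeta(1-6\zeta)^{-1/2}-1$. □

We call $\mathbb E_0[R_\tau R_{\tau'}]$ the *cross moment*. It is multiplicative over independent observations.

**Tables.** Write $y=2Y-1$. A *table* is the law of $(L,y)$ within one level. Let $\xi$ equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

A *product table* draws $y$ with mean $\xi/2$, independently of the region. It has $d_s=0$. The *tilted table* is

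$$T_{\tau,\xi}(j,y)=\frac1{2J}\Big[\Big(1+\frac{\xi\tau_j}2\Big)\Big(1+\frac{\xi y}2\Big)-\frac{\tau_jy}8\Big]. \tag{8}$$

This is a probability distribution with $\mathbb Ey=\xi/2$ and region probabilities at most $3/(2J)$. Its residual is $d_s=-\tau/(16J)$.

We use two ensembles. Each consists of laws $\Pi_\tau$ and $\Pi_0$ on tables, with a fresh $\xi$ for every table.

- **Plain.** $\Pi_\tau$ draws $T_{\tau,\xi}$. $\Pi_0$ draws the product table with uniform regions.
- **Corrected.** With probability $16/51$, use the plain ensemble. With probability $27/51$ draw three *slots* in $[J]$, and with probability $8/51$ draw two. In these last two cases, use the product table whose region is a uniformly chosen slot.

Under $\Pi_0$ the slots are i.i.d. uniform. Under $\Pi_\tau$ their densities relative to the uniform law are

$$1-\tfrac13e(\tau_{j_1},\tau_{j_2},\tau_{j_3})\qquad\text{and}\qquad1+\tau_{j_1}\tau_{j_2},$$

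where $e(z)=z_1z_2+z_1z_3+z_2z_3\in\{-1,3\}$.

Let $P_\tau^t$ and $P_0^t$ be the laws of $t$ samples from one random table, and let $\bar P_\tau^t=(P_\tau^t+P_{-\tau}^t)/2$.

**Lemma 3** (Three samples reveal nothing). *In both ensembles, $P_\tau^1=P_0^1$ is uniform. In the corrected ensemble, $\bar P_\tau^t=P_0^t$ for $t\le3$.*

*Proof.* Let $\sigma$ be a sign and $z=\tau_j$. The density of $T_{\sigma\tau,\xi}$ relative to the uniform law is $1+F_1z+F_2y+F_3zy$, where

$$(F_1,F_2,F_3)=\big(\sigma\xi/2,\ \xi/2,\ \sigma(2\xi^2-1)/8\big).$$

Each $F_i$ has mean zero for fixed $\sigma$, and each slot is marginally uniform. This proves the first claim.

For the second claim it suffices to treat $t=3$. Take $\sigma$ uniform. By symmetry in $\sigma$ and in $\xi$, a monomial in the $F_i$ has mean zero unless its three exponents have equal parity. In degrees one to three, this leaves

$$\mathbb EF_1^2=\mathbb EF_2^2=\tfrac18,\qquad\mathbb EF_3^2=\mathbb E[F_1F_2F_3]=\tfrac1{64}.$$

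The symmetrized three-sample density of (8) is therefore $(1+e(z)/8)(1+e(y)/8)$. The second factor is also the label density of three samples from a product table.

It remains to cancel the dependence of the regions on $\tau$. The slot laws are invariant under $\tau\mapsto-\tau$. We sort the contributions by the slots used.

- *Tilted table, or three distinct slots.* Three samples use distinct slots with probability $2/9$. The coefficient of $e(z)$ is $\frac{16}{51}\cdot\frac18-\frac{27}{51}\cdot\frac29\cdot\frac13=0$.
- *Two specified samples share a slot and the third uses another.* This has probability $2/9$ with three slots and $1/4$ with two. The coefficient of the product of the two slot signs is $-\frac{27}{51}\cdot\frac29\cdot\frac13+\frac8{51}\cdot\frac14=0$.
- *One slot.* Its law is uniform. □

**Lemma 4** (Expansion). *In the plain ensemble,*

$$\frac{dP_\tau^t}{dP_0^t}=\sum_{I\subseteq[t]}\beta_I(y)\chi_I^\tau,\qquad\chi_I^\tau=\prod_{i\in I}\tau_{L_i},$$

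*where $\beta_\emptyset=1$, $|\beta_I|\le1$, and $\beta_I$ does not depend on $\tau$. Moreover, $\mathbb E_0[\chi_I^\tau\chi_{I'}^{\tau'}\mid y]=\mathbf 1_{I=I'}\rho^{|I|}$.*

*Proof.* The label vector has the same law under both measures. Given the labels, the density depends only on the signs $\tau_{L_i}$, which are i.i.d. uniform under $P_0^t$. Its Fourier coefficients are $\beta_I(y)=\mathbb E_\tau[\chi_I^\tau\mid y]$. The last identity holds because $\tau$ and $\tau'$ sum to zero. □

**Lemma 5** (Signed masses). *For every integer $k\ge1$ there is a random pair $(Z,\sigma)\in[0,196k^2]\times\{\pm1\}$ with*

$$\mathbb EZ\le8,\qquad\mathbb EZ^{13}\le C,\qquad\mathbb E[\sigma Z]=\tfrac14,\qquad\mathbb E[\sigma Z^m]=0\quad(2\le m\le k+1).$$

*Proof.* Let $M=28k$ and, for $0\le i<M$,

$$\vartheta_i=\frac{\pi i}M,\qquad z_i=\frac{M^2\sin^2\vartheta_i}4,\qquad\phi_i=\Big(\frac{\sin k\vartheta_i}{k\sin\vartheta_i}\Big)^{26},$$

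with $\phi_0=1$. For $0\le m\le k$, the product $\phi_iz_i^m$ is a trigonometric polynomial in $2\vartheta_i$ of degree at most $13(k-1)+k<M/2$. Discrete Fourier orthogonality gives

$$\sum_{i=0}^{M-1}(-1)^i\phi_iz_i^m=0. \tag{9}$$

For $i\ge1$ and $i'=\min(i,M-i)$, we have

$$i'^2\le z_i\le3i'^2,\qquad\phi_i\le\min\{1,(14/i')^{26}\}.$$

Give $(z_i,(-1)^{i-1})$ probability $\phi_i/(4z_i)$ for $1\le i<M$. These probabilities sum to at most $\pi^2/12$. Put the remaining mass at $(0,1)$.

The signed moments follow from (9). The bounds above give $\mathbb EZ=\frac14\sum_{i\ge1}\phi_i\le8$ and $\mathbb EZ^{13}=\frac14\sum_{i\ge1}\phi_iz_i^{12}\le C$. □

**Poisson sampling.** Below, each level receives an intensity $\Lambda_s$ and a table, and yields $N_s\sim\mathrm{Poi}(\Lambda_s)$ samples. Let $\Lambda=\sum_s\Lambda_s$. In random order, the data are $\mathrm{Poi}(\Lambda)$ i.i.d. draws from the distribution with $q_s=\Lambda_s/\Lambda$.

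Suppose the two Poisson mixtures are within total variation $\eta'$. Suppose also that, under each prior, the required properties fail with probability at most $\eta'$, and fewer than $n$ samples appear with probability at most $\eta'$. Conditioning the priors on those properties then gives $n$-sample mixtures within $5\eta'$.

We may assume that the rate in (b) or (c) exceeds any constant depending on $\eta$. Otherwise a small $\kappa$ forces $n=0$.

### A.4 Proof of Proposition 3(a, b): Known calibration map or histogram

**(a)** Use one level and uniform regions. Let $f^*=1/2$ under the null and $f^*=1/2+\tau_L/4$ under the alternative. Then $c=1/2$ in both cases, and $\mathrm{GL}_{lb}=1/16$ in the second. The cross moment is $(1+\rho/4)^n\le e^{n|\rho|}$, so Lemma 2 applies.

**(b)** Give every level intensity $\lambda$, where $B\lambda^2=\theta\sqrt J$ for a small constant $\theta$. Draw the tables independently from the plain ensemble. Then $q$ is uniform and $p_j\le3/(2J)$. The null has $\mathrm{GL}=0$. The alternative has $\|D\|_1=1/16$, so $\mathrm{GL}_{lb}\ge\varepsilon_0$ by (1).

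Condition on the counts. By Lemmas 3 and 4, a level with $t$ samples has cross moment $1$ if $t\le1$, and at most $(1+|\rho|)^t$ otherwise. We may thus take $A'=0$ and $A=\sum_sN_s\mathbf 1_{N_s\ge2}$, whose mean is at most $\theta\sqrt J$.

For small $\theta$, Markov's inequality and Lemma 2 make the total variation as small as desired. The sample size is Poisson with mean $\sqrt\theta\,B^{1/2}J^{1/4}$. □

### A.5 Proof of Proposition 3(c): Unknown calibration map and histogram

For a small constant $\theta\le10^{-5}$, set

$$k=\lceil4000\,\ell\rceil,\qquad\lambda=\theta\min\{(J/B)^{1/7},\,1/k\},\qquad\nu=B\lambda.$$

We show that $n\le\nu/2$ samples do not suffice. We first choose $\theta$ small in terms of $\eta$, and then assume that $\nu$ is large in terms of both.

Use the plain ensemble if $J\ge B/k^3$ and the corrected ensemble otherwise. Given $\tau$, the alternative generates the levels independently:

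- With probability $\lambda$, the level is a *decoy*, with intensity $1$ and a table from $\Pi_0$.
- Otherwise, draw $(Z,\sigma)$ from Lemma 5. The level has intensity $\lambda Z$ and a table from $\Pi_{\sigma\tau}$.

The null uses the same law for the intensities and draws every table from $\Pi_0$. It has $\mathrm{GL}=0$.

**Step 1: The priors have the required properties.** Here "with high probability" means with probability tending to one as $\nu\to\infty$.

We have $\mathbb E\Lambda\in[\nu,9\nu]$ and $\mathbb V\Lambda\le C\nu$. With high probability, $\Lambda$ is within 10% of its mean and at least $\nu/2$ samples appear.

Let $\Gamma$ be the sum of $\sigma_s\Lambda_s$ over the levels with tilted tables. Its mean is at least $\frac{16}{51}(1-\lambda)\nu/4$ and its variance is at most $C\nu$. So $\Gamma\ge\nu/15$ with high probability. Since $D=-\Gamma\tau/(16J\Lambda)$ and $\Lambda\le10\nu$, (1) gives

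$$\mathrm{GL}_{lb}\ge2400^{-2}>\varepsilon_0.$$

Balance is automatic in the plain ensemble. In the corrected ensemble, $B/J>k^3$, so $k\ge4000\log B$. As $B\ge\nu$, we may assume $k\ge1/\theta$.

Given $\tau$, the quantity $\Lambda p_j$ is a sum of independent terms in $[0,H]$, where $H=\max(1,196\lambda k^2)$. By Lemma 3 its mean is $\mathbb E\Lambda/J\ge\nu/J$. Furthermore,

$$\nu/J\ge\lambda k^3\qquad\text{and}\qquad\nu/J\ge\theta k^2\ge k,$$

so this mean is at least $Hk/196$. By Chernoff's bound, $\Lambda p_j$ exceeds $1.5$ times its mean with probability at most $e^{-k/1960}\le B^{-2}$. A union bound gives $\max_jp_j\le2/J$ with high probability, under both priors.

**Step 2: What a count reveals.** The counts have the same law under both priors, whatever $\tau$ is. Let $\pi_t(x)=e^{-x}x^t/t!$ and

$$h_t=\lambda\pi_t(1),\qquad a_t=(1-\lambda)\mathbb E[\pi_t(\lambda Z)],\qquad\Delta_t=(1-\lambda)\mathbb E[\sigma\pi_t(\lambda Z)].$$

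A level has $t$ samples with probability $w_t=h_t+a_t$. Put $\alpha_t=a_t/w_t$ and $\delta_t=\Delta_t/w_t$. Given this count, its samples have law $P_0^t$ under the null. Under the alternative their law is

$$Q_\tau^t=(1-\alpha_t)P_0^t+\alpha_t\bar P_\tau^t+\tfrac12\delta_t(P_\tau^t-P_{-\tau}^t). \tag{10}$$

With $\gamma_t=\min(2^t\alpha_t^2,\,t^2/2)$, we claim that

$$\sum_{t\ge2}2^t|\Delta_t|\le\lambda e^{-k}\le\lambda\min(1,J/B^2), \tag{11}$$

$$\sum_{t\ge2}w_t\gamma_t\le C\lambda^3,\qquad\sum_{t\ge4}w_t\gamma_t\le C\lambda^7. \tag{12}$$

For (11), expand the exponential in $\Delta_t$. The powers of $Z$ from $2$ to $k+1$ vanish by Lemma 5. Using $\lambda Z\le196\theta k$, $\mathbb EZ\le8$ and $m!\ge(m/e)^m$,

$$\sum_{t\ge2}2^t|\Delta_t|\le\sum_{m\ge k+2}\frac{\mathbb E(3\lambda Z)^m}{m!}\le24\lambda\sum_{m\ge k+1}(588e\theta)^m\le\lambda e^{-k}.$$

The second inequality of (11) follows from $k\ge\ell$.

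For (12), Poisson factorial moments and $\mathbb EZ^{13}\le C$ give $a_t\le C\lambda^t$ for $t\le12$, and $\sum_{t\ge13}t^2a_t\le C\lambda^{13}$. There are three cases.

- If $t\le12$, then $w_t\gamma_t\le2^ta_t^2/h_t\le C\lambda^{2t-1}$.
- If $t\ge13$ and $a_t\le h_t$, then $w_t\gamma_t\le2^t\sqrt{a_th_t}\le C\lambda^72^t/\sqrt{t!}$.
- If $t\ge13$ and $a_t>h_t$, then $w_t\gamma_t\le t^2a_t$.

Summing proves (12).

We also need an elementary bound. Let $\Psi_t(\rho)=\sum_{m\ge1}\binom t{2m}\rho^{2m}$. We have both $\Psi_t(\rho)\le2^t\rho^2$ and $1+\Psi_t(\rho)\le\cosh(t\rho)\le e^{t^2\rho^2/2}$. Hence

$$1+\alpha_t^2\Psi_t(\rho)\le e^{\gamma_t\rho^2}. \tag{13}$$

**Step 3: Indistinguishability.** Condition on all counts. The levels are independent given $\tau$, and those with at most one sample have the null law by Lemma 3.

*Case 1: $J\ge B/k^3$.* In (10), the nonconstant even terms of Lemma 4 are multiplied by $\alpha_t$ and the odd terms by $\delta_t$. For $t\ge2$, the cross moment of a level is therefore at most

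$$1+\alpha_t^2\Psi_t(\rho)+2^t\delta_t^2|\rho|\le\exp\big(\gamma_t\rho^2+2^t\delta_t^2|\rho|\big).$$

Let $A$ and $A'$ be the sums of $2^{N_s}\delta_{N_s}^2$ and of $\gamma_{N_s}$ over the levels with $N_s\ge2$. Since $w_t\delta_t^2\le|\Delta_t|$, (11) and (12) give

$$\mathbb EA\le B\lambda\min(1,J/B^2)\le\theta\sqrt J,\qquad\mathbb EA'\le CB\lambda^3\le C\theta^3J.$$

*Case 2: $J<B/k^3$.* First delete the last term of (10). By (11), this changes the joint law of counts and samples by at most $B\sum_{t\ge2}|\Delta_t|\le\theta$ in total variation. By Lemma 3, levels with at most three samples now have exactly the null law.

For each level with $t\ge4$, reveal to the auditor which of the three branches of the ensemble was used, together with any slots. This can only increase the total variation. Before symmetrization and mixing with decoys, the two slot branches have cross moments $1+\rho^2/3$ and $1+\rho^2$, and symmetrization leaves them unchanged. With Lemma 4, the cross moment of the level is at most

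$$1+\alpha_t^2\Big(\frac{16}{51}\Psi_t(\rho)+\frac{27}{51}\cdot\frac{\rho^2}3+\frac8{51}\rho^2\Big)\le1+\alpha_t^2\Psi_t(\rho).$$

By (13) we may take $A=0$ and $A'=\sum_{s:N_s\ge4}\gamma_{N_s}$. By (12),

$$\mathbb EA'\le CB\lambda^7\le C\theta^7J.$$

In both cases, Markov's inequality shows that the hypotheses of Lemma 2 hold outside a set of counts of probability at most $C\theta/\zeta$. Choosing $\theta$ small makes the two Poisson mixtures arbitrarily close.

Step 1 and the Poisson sampling reduction then give the claim for $n\le\nu/2$. Finally, $\nu\ge C^{-1}\theta\min\{B^{6/7}J^{1/7},B/\ell\}$. □
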